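\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\mathbf S}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Leb}{Leb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{What Wschebor's occupation measure remembers\\ of free and matrix Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operator-valued occupation measure of a smoothed free or Hermitian Brownian motion becomes deterministic as the smoothing parameter $\ve$ tends to $0$. We ask what it retains for fixed $\ve$. For matrices of size $N\ge2$ and kernels with a jump, we prove that one of its columns determines the smoothed path almost surely, up to time reversal. This can fail for $N=1$. In the free case we identify the von Neumann algebra that it generates, and show that adding the initial value gives the algebra of the whole smoothed process. For Wschebor's original kernel, two incommensurable values of $\ve$ in $(0,1]$ determine the free or Hermitian ($N\geq 2$) Brownian motion itself on the observed interval.
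\end{abstract}

\section{Introduction}\label{intro}

Let $W$ be a bilateral real Brownian motion. Throughout the paper, a \emph{kernel} is a compactly supported function $\varphi:\R\to\R$ of bounded variation with $\|\varphi\|_2=1$. Set
\begin{equation}\label{smooth}
W_\varphi^\ve(t)=\ve^{-1/2}\int\varphi\Big(\frac{t-s}{\ve}\Big)\,dW(s).
\end{equation}
Wschebor's theorem \cite{W,AW} states that the occupation measure of $W^\ve_\varphi$ on $[0,1]$ converges almost surely to the standard normal law as $\ve\to0$. His original kernel $\varphi=1_{[-1,0]}$ gives the normalized increments $\ve^{-1/2}(W(t+\ve)-W(t))$.

Donati-Martin and Rouault \cite{DR} replaced $W$ in \eqref{smooth} by a free Brownian motion $\bS$ and by an $N\times N$ Hermitian Brownian motion $W^{(N)}$. We write $\bS^\ve_\varphi$ and $\mathbb W^{\ve,N}_\varphi$ for the resulting processes. Their occupation measures are now operator-valued measures on the real line, whose integrals against a polynomial $P$ are
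\begin{equation}\label{occ}
\int_0^1P(\bS^\ve_\varphi(t))\,dt\qquad\text{and}\qquad\int_0^1P(\mathbb W^{\ve,N}_\varphi(t))\,dt .
\end{equation}

\begin{theorem}[{\cite[Prop. 3.1 and 4.1]{DR}}]
As $\ve\to0$, the first integral in \eqref{occ} converges in moments to $(\int P\,d\SC)\mathbf 1$, where $\SC$ is the standard semicircle law. The second converges almost surely to $\E P(W^{(N)}(1))$.
\end{theorem}

So in the limit these measures carry no information on the path. We ask how much information they carry \emph{before} the limit.

For a real Brownian path, the occupation measure leaves much undetermined. The remaining randomness was described by Warren and Yor \cite{WY}, and by Aldous \cite{Al} for the excursion. In higher dimension there are positive results. For instance, Pemantle, Peres, Pitman and Yor \cite{PPPY} recover the range and the endpoint of a Brownian motion in $\R^d$, $d\ge3$, from the occupation measure of its projection on the sphere. The matrix data \eqref{occ} look closer to the first situation. They are finitely many measures on the line, in which the contributions of all eigenvalues and of all visits to a level are added together. We know of no earlier work on the question for matrices or in free probability.

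We obtain the following answers, for every fixed $\ve>0$ unless otherwise stated.
\begin{itemize}
\item If $N\ge2$ and $\varphi$ has a jump, the first column of the occupation measure determines $\mathbb W^{\ve,N}_\varphi$ on $[0,1]$ almost surely, up to the reversal $t\mapsto1-t$ (Theorem \ref{thmat}). This ambiguity is unavoidable, since reversal preserves both the law and the data.
\item For every kernel, the free occupation measure generates the same von Neumann algebra as all the operators $P(\bS^\ve_\varphi(t))+P(\bS^\ve_\varphi(1-t))$. Together with $\bS^\ve_\varphi(0)$, it generates the algebra of the whole path on $[0,1]$ (Theorem \ref{thfree}). In contrast with the matrix case, for Wschebor's kernel it misses some reversal-invariant operators (Proposition \ref{strict}).
\item For Wschebor's kernel and $0<\ve<\ve'\le1$, the two occupation measures determine $\bS$, or $W^{(N)}$ with $N\ge2$, on $[0,1+\ve']$ if and only if $\ve/\ve'$ is irrational (Theorem \ref{thtwo}).
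\end{itemize}
We do not treat continuous kernels in the matrix case, and we give no stability estimate.

The fluctuation theorems of \cite{KNPS,NT,DR} fix a test function and let the time horizon grow. Here the horizon is fixed and the test function oscillates faster and faster. The product of two such integrals then concentrates on the diagonal in time. As a consequence, the weights which can be inserted in \eqref{occ} without leaving the data form an algebra, and the Stone--Weierstrass theorem applies. The scalar model for this is the quadratic variation of Brownian local time in the space variable \cite{BY,Pe}, which returns only the local time itself. Weak limits of products involving Wick polynomials of high degree were used by Ricard \cite{Ri} for a different purpose.

Sec. \ref{sec:scal} contains the scalar estimates and a counterexample for $N=1$. The free case is treated in Sec. \ref{sec:free}. In the matrix case we recover the eigenvalues jointly with their eigenvectors in Sec. \ref{sec:mat1}, and the path in Sec. \ref{sec:mat2}. Sec. \ref{sec:two} deals with two values of $\ve$. A fourth moment computation is postponed to Sec. \ref{sec:app}.

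\section{The scalar case}\label{sec:scal}

Put $T=1/\ve$, $\varphi_t(s)=\varphi(t-s)$ and $\rho(t-s)=\langle\varphi_t,\varphi_s\rangle$. By scaling, for a single value of $\ve$ we may study the stationary process
\[X_t=\int\varphi_t\,dW,\qquad 0\le t\le T,\]
and its free and matrix analogues. Reversal becomes $t\mapsto T-t$. The constants $c,C>0$ may depend on $\varphi$, $T$ and $N$.

We say that a statistic \emph{determines} a continuous random path if it is injective on a Borel set of paths of probability one. It determines the path \emph{up to reversal} if, on such a set, two paths with the same statistic are equal or are reversals of each other.

\subsection{The covariance}

Let $m$ be the distributional derivative of $\varphi$, a finite signed measure, and let
\[\kappa=\frac12\sum_x m(\{x\})^2 .\]
We say that $\varphi$ \emph{has a jump} if $\kappa>0$. Wschebor's kernel has $\kappa=1$.

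\begin{lemma}\label{lemrho}
The function $\rho$ is even, compactly supported and Lipschitz. Moreover $|\rho(t)|<1$ for $t\ne0$, and $1-\rho(t)=\kappa|t|+o(|t|)$ as $t\to0$.
\end{lemma}

\begin{proof}
We have $|\rho(t)-\rho(s)|\le\|\varphi\|_\infty\|\varphi_t-\varphi_s\|_1\le\|\varphi\|_\infty\|m\|\,|t-s|$. Distinct translates of $\varphi$ are not proportional, so the Cauchy--Schwarz inequality is strict. The last assertion follows by dominated convergence from
\[2(1-\rho(t))=\|\varphi_t-\varphi_0\|_2^2=\iint(|t|-|x-y|)_+\,m(dx)\,m(dy).\qedhere\]
\end{proof}

The next lemma is a form of Berman's local nondeterminism \cite{Be}, valid on the whole interval.

\begin{lemma}\label{LND}
Assume that $\varphi$ has a jump.
\begin{enumerate}
\item For every finite signed measure $\theta$ on $[0,T]$,
\[\Big\|\int\varphi_t\,\theta(dt)\Big\|_2^2\ge c\,\Big(\theta([0,T])^2+\int_0^T\theta([0,x])^2dx\Big).\]
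\item For every real $\gamma\in C^1[0,T]$ there is a real $\psi\in L^2(\R)$ with $\langle\varphi_t,\psi\rangle=\gamma(t)$ on $[0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the Logvinenko--Sereda theorem (see \cite{Ko}). It says that if a set $E\subset\R$ meets all intervals of some fixed length in measure bounded below by a positive constant, then $\int_E|\hat f|^2\ge c\|f\|_2^2$ for all $f\in L^2$ supported in a fixed bounded interval.

As $L\to\infty$,
\[\frac1{2L}\int_{a-L}^{a+L}|\hat m|^2=\iint e^{-\ii a(x-y)}\,\frac{\sin L(x-y)}{L(x-y)}\,m(dx)\,m(dy)\longrightarrow2\kappa\]
uniformly in $a$. Since $\hat m$ is bounded, the theorem applies to $E=\{|\hat m|^2\ge\kappa\}$.

Take $f=\theta*1_{[0,T+1)}$. It is supported in $[0,2T+1]$, and $f(x)=\theta([0,x])$ for $0\le x<T+1$. From $|\hat f(\omega)|\le2|\hat\theta(\omega)|/|\omega|$ and $|\hat m(\omega)|=|\omega\hat\varphi(\omega)|$ we get
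\[2\pi\Big\|\int\varphi_t\,\theta(dt)\Big\|_2^2=\int|\hat\varphi\,\hat\theta|^2\ge\frac14\int|\hat m\hat f|^2\ge c\|f\|_2^2 ,\]
which is 1). Integrating by parts, we deduce that the linear form $\int\varphi_t\,\theta(dt)\mapsto\int\gamma\,d\theta$ is well defined and bounded. The Riesz theorem gives 2).
\end{proof}

\subsection{A counterexample}

The assumption $N\ge2$ cannot be dropped from Theorem \ref{thmat}.

\begin{proposition}
Let $\varphi=1_{[-1,0]}$ and $\ve\ge1$. The occupation measure of the real process $W^\ve_\varphi$ on $[0,1]$ does not determine it up to reversal.
\end{proposition}

\begin{proof}
Here $T\le1$ and $\rho(t)=1-|t|$ on $[-T,T]$. Computing covariances shows that, given $(X_0,X_T)$, the process $X$ is a Brownian bridge with variance parameter $2$. Let $X^*$ be obtained by reversing $X$ between its first and last zeros, if it has any. Given these two times and the rest of the path, this piece is a bridge from $0$ to $0$. Hence $X^*$ has the law of $X$, and both lie almost surely in any prescribed set of probability one. They have the same occupation measure. But $X^*\neq X$ with positive probability, and $X^*$ is not the reversal of $X$ because $X_0\ne X_T$.
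\end{proof}

We do not know whether this conclusion holds for small $\ve$.

\section{The free case}\label{sec:free}

Let $(\mathcal A,\tau)$ be the tracial von Neumann algebra generated by a bilateral free Brownian motion $\bS$. Write $\bS(\psi)=\int\psi\,d\bS$ and $X_t=\bS(\varphi_t)$. The maps $\psi\mapsto\bS(\psi)$ and $t\mapsto X_t$ are norm continuous. We use the two families of Chebyshev polynomials
\[U_n(2\cos\theta)=\frac{\sin(n+1)\theta}{\sin\theta},\qquad V_n(2\cos\theta)=2\cos n\theta .\]
The $U_n$ are orthonormal for $\SC$. Moreover $V_n=U_n-U_{n-2}$ for $n\ge2$, and $V_nV_{n+j}=V_{2n+j}+V_j$.

We recall three facts on the Wigner integrals $I_n(a)$, $a\in L^2(\R^n)$ (see \cite{BS,KNPS}).
\begin{itemize}
\item They are bounded operators, and $\bigoplus_n I_n$ is an isometry from $\bigoplus_nL^2(\R^n)$ onto $L^2(\mathcal A)$. We have $U_n(X_t)=I_n(\varphi_t^{\otimes n})$.
\item The product formula gives
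\begin{equation}\label{prod}
U_n(X_t)U_{n'}(X_s)=\sum_{k=0}^{n\wedge n'}\rho(t-s)^kI_{n+n'-2k}\big(\varphi_t^{\otimes(n-k)}\otimes\varphi_s^{\otimes(n'-k)}\big).
\end{equation}
\item The trace of a product of Wigner integrals is a sum over the non-crossing pairings of their variables having no pair inside a factor. Each pairing contributes the corresponding contraction of the integrands (Wick formula).
\end{itemize}

\subsection{The algebra of the occupation measure}

Let $\mathcal M^\ve$ be the von Neumann algebra generated by $\bS^\ve_\varphi(t)$, $t\in[0,1]$. Let $\mathcal O^\ve\subset\mathcal M^\ve$ be the one generated by the integrals $\int_0^1P(\bS^\ve_\varphi(t))\,dt$, where $P$ runs over the polynomials.

\begin{theorem}\label{thfree}
Let $\varphi$ be any kernel and let $\ve>0$.
\begin{enumerate}
\item The algebra $\mathcal O^\ve$ is generated by the operators $P(\bS^\ve_\varphi(t))+P(\bS^\ve_\varphi(1-t))$, with $t\in[0,1]$ and $P$ a polynomial.
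\item Let $\psi\in L^2(\R)$ be real, and assume that $t\mapsto\tau(\bS^\ve_\varphi(t)\bS(\psi))$ is not invariant under the reversal of $[0,1]$. Then the von Neumann algebra generated by $\mathcal O^\ve$ and $\bS(\psi)$ contains $\mathcal M^\ve$.
\end{enumerate}
In particular, $\mathcal O^\ve$ and any one value $\bS^\ve_\varphi(t_0)$, $t_0\in[0,1]\setminus\{1/2\}$, generate $\mathcal M^\ve$.
\end{theorem}

For a real function $g\in C[0,T]$ and $x>0$, set
\[Y_n(g)=\int_0^Tg(t)V_n(X_t)\,dt,\qquad c_x=\int_{-T}^T|\rho(u)|^xdu .\]
By Lemma \ref{lemrho}, $c_n\ge c/n$, while $|\rho|^n$ is exponentially small outside any neighbourhood of $0$. So for $F$ continuous and $k$ a fixed integer,
\begin{equation}\label{approx}
\frac1{c_n}\int_{[0,T]^2}F(t,s)\rho(t-s)^{n+k}\,dt\,ds\longrightarrow\int_0^TF(t,t)\,dt\qquad(n\to\infty).
\end{equation}
The following estimate is proved in Sec. \ref{sec:app}. It relies on a cancellation between $U_n$ and $U_{n-2}$, which is the reason for using $V_n$.

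\begin{lemma}\label{L4}
For $n\ge18$, we have $\|Y_n(g)\|_4^2\le C\|g\|_\infty^2\,c_{n/3}$.
\end{lemma}

There are infinitely many $n$ of the form $3^k$ with $c_{n/3}\le4c_n$, since otherwise $c_{3^k}=O(4^{-k})$. In the next lemma, $n\to\infty$ along these integers. For a real $a\in L^2(\R^p)$ we put $\tilde a(t)=\langle a,\varphi_t^{\otimes p}\rangle$.

\begin{lemma}\label{weak}
For real $g,h\in C[0,T]$ and integers $j,p\ge0$, we have, weakly in $L^2(\mathcal A)$,
\[\frac1{c_n}\,Y_n(g)\,I_p(a)\,Y_{n+j}(h)\longrightarrow\int_0^Tg(t)h(t)\tilde a(t)\,(V_jU_p)(X_t)\,dt .\]
\end{lemma}

\begin{proof}
By H\"older's inequality and Lemma \ref{L4}, the left side is bounded in $L^2$. It is therefore enough to test against $I_q(b)$, with $b$ real.

Apply the Wick formula to $\tau\big(U_n(X_t)I_p(a)U_{n'}(X_s)I_q(b)\big)$ with $n,n'>p+q$. Some pair must join the first factor to the third, so no pair joins the second to the fourth. The pairing is then specified by the numbers $i\in[0,p]$ and $l\in[0,q]$ of variables of $a$ and $b$ joined to the first factor. The only constraint is $n-i-l=n'-(p-i)-(q-l)$, and the contribution is
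\[\rho(t-s)^{n-i-l}\,\big\langle a,\varphi_t^{\otimes i}\otimes\varphi_s^{\otimes(p-i)}\big\rangle\,\big\langle b,\varphi_s^{\otimes(q-l)}\otimes\varphi_t^{\otimes l}\big\rangle .\]
The product of the two brackets is continuous in $(t,s)$ and equals $\tilde a(t)\tilde b(t)$ on the diagonal. For fixed $p,q$, the number of pairings depends only on $n'-n$. It equals $\int U_nU_pU_{n'}U_q\,d\SC$, by the Wick formula for a single semicircular variable.

Now expand $V_n$ and $V_{n+j}$ and use \eqref{approx}. For large $n$, the polynomial $V_{2n+j}$ is orthogonal to $U_pU_q$. We obtain
\[\frac1{c_n}\tau\big(Y_n(g)I_p(a)Y_{n+j}(h)I_q(b)\big)\longrightarrow\int V_jU_pU_q\,d\SC\ \int_0^Tgh\,\tilde a\,\tilde b\,dt .\]
This is the claimed limit, because $\tau(P(X_t)I_q(b))=\tilde b(t)\int PU_q\,d\SC$ for every polynomial $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thfree}]
Let $\mathcal B\subset\mathcal A$ be a von Neumann algebra containing $\mathcal O^\ve$, and let
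\[\mathcal G=\Big\{g\in C([0,T];\R):\ \int_0^Tg(t)P(X_t)\,dt\in\mathcal B\ \text{ for all polynomials }P\Big\}.\]
This is a closed subspace containing the constants. We show that it consists either of all continuous functions, or of all reversal-invariant ones.

\medskip\noindent\emph{Step 1: stability properties.}
Let $g,h\in\mathcal G$ and $I_p(a)\in\mathcal B$, with $a$ real. The space $L^2(\mathcal B)$ is weakly closed and the $V_j$ span the polynomials. So by Lemma \ref{weak}, $\int gh\tilde a\,P(X_t)\,dt$ lies in $L^2(\mathcal B)$ whenever $P$ is a multiple of $U_p$. These multiples are dense in $L^2(\SC)$, because $U_p\ne0$ almost everywhere. The integral is a continuous map of $P\in L^2(\SC)$ into $L^2(\mathcal A)$, and $L^2(\mathcal B)\cap\mathcal A=\mathcal B$. Hence
\begin{equation}\label{stable}
gh\,\tilde a\in\mathcal G .
\end{equation}
With $p=0$, this shows that $\mathcal G$ is an algebra. With $I_p(a)=\int k(s)U_p(X_s)\,ds$, it shows that
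\begin{equation}\label{conv}
k\in\mathcal G\quad\Longrightarrow\quad\int_0^T\rho(\cdot-s)^pk(s)\,ds\in\mathcal G\qquad(p\ge0).
\end{equation}
Write $t\sim t'$ if $g(t)=g(t')$ for all $g\in\mathcal G$. This is a closed equivalence relation, and we denote the quotient map by $\pi$. By the Stone--Weierstrass theorem, $\mathcal G$ is the set of continuous functions which are constant on classes.

\medskip\noindent\emph{Step 2: a metric property.} We claim that
\begin{equation}\label{metric}
\text{if $t\sim t'$ and $s\in[0,T]$, there is $s'\sim s$ with $|s'-t'|\le|s-t|$.}
\end{equation}
By \eqref{conv}, the maps $s\mapsto(\rho(t-s),\pi(s))$ and $s\mapsto(\rho(t'-s),\pi(s))$ send Lebesgue measure on $[0,T]$ to the same measure. Its support is the range of either map. So for each $s$ there is $s'\sim s$ with $\rho(t'-s')=\rho(t-s)$.

For $0<r<1$, let $\delta_r$ be the largest solution of $\rho(u)=r$. We have just proved \eqref{metric} when $|s-t|=\delta_r$. By iteration it holds when $s-t$ is a multiple of $\delta_r$. Since $\delta_r\to0$ as $r\to1$, the general case follows by compactness.

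\medskip\noindent\emph{Step 3: the classes.}
As $p\to\infty$, the functions $c_p^{-1}\int_0^T\rho(\cdot-s)^pds$ of $\mathcal G$ tend to $1$ on $(0,T)$ and to $1/2$ at the endpoints. So the classes of $0$ and $T$ are contained in $\{0,T\}$. Let $t\sim t'$.

If $0\not\sim T$, then \eqref{metric} with $s=0$ gives $t'\le t$, and $t'=t$ by symmetry. In this case $\mathcal G$ contains every continuous function.

If $0\sim T$, then \eqref{metric} with $s=0$ and $s=T$ shows in the same way that $t$ and $t'$ are at equal distance from $\{0,T\}$. Thus $t'\in\{t,T-t\}$. Conversely, for $s<T/2$, property \eqref{metric} applied to $0\sim T$ gives $s'\sim s$ with $s'\ge T-s$, hence $s\sim T-s$. In this case $\mathcal G$ is the set of reversal-invariant functions.

\medskip\noindent\emph{Step 4: conclusion.}
Take $\mathcal B=\mathcal O^\ve$ and let $g(s)\,ds$ approximate $\delta_t+\delta_{T-t}$, with $g\geq 0$ reversal-invariant. This gives $P(X_t)+P(X_{T-t})\in\mathcal O^\ve$. The opposite inclusion in 1) follows by integration in $t$.

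If $\mathcal B$ also contains $\bS(\psi)$, then $\tilde\psi\in\mathcal G$ by \eqref{stable}. This function is not reversal-invariant, so $\mathcal G$ contains every continuous function, and $X_t\in\mathcal B$ for all $t$. This proves 2). The last assertion holds because $\rho(\cdot-s)$ takes the value $1$ only at $s$.
\end{proof}

\subsection{Time reversal}

Since $\rho$ is even, there is a trace-preserving automorphism $\sigma$ of $\mathcal M^\ve$ with $\sigma(X_t)=X_{T-t}$. We call $A$ \emph{even} if $\sigma A=A$ and \emph{odd} if $\sigma A=-A$. Every element of $\mathcal O^\ve$ is even. The matrix theorem below suggests that the converse should hold, but it does not.

\begin{proposition}\label{strict}
Let $\varphi=1_{[-1,0]}$ and $\ve>0$. There is a nonzero even element of $\mathcal M^\ve$ orthogonal to $\mathcal O^\ve$.
\end{proposition}

\begin{proof}
\emph{A symmetric filtration.} Let $z_0=T/2$ if this is not an integer, and $z_0=(T+1)/2$ otherwise. The set $\mathcal Z=(z_0+\mathbb Z)\cap[0,T]$ is nonempty, invariant under reversal, and avoids $0$ and $T$. Fix $0<r_0<\mathrm{dist}(z_0,\mathbb Z)$. For $0\le u\le r_0/2$, put $r=r_0-u$ and $J_u=\bigcup_{z\in\mathcal Z}(z-r,z+r)$. Let $\mathcal F_u$ be the von Neumann algebra generated by the $X_s$ with $s\in[0,T]\setminus J_u$.

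Recall that $\varphi_t=1_{[t,t+1]}$. For $t\in(z-r,z+r)$, subtract from $\varphi_t$ the linear interpolation in $t$ of $\varphi_{z-r}$ and $\varphi_{z+r}$. The remainder is supported in $(z-r,z+r)$ and its translate by $1$, and has mean zero on each of them. So it is orthogonal to every $\varphi_s$ with $s\in[0,T]\setminus J_u$. Thus $X_t$ is the interpolation of the \emph{boundary values} $X_{z\pm r}$ plus a \emph{bridge variable}, and the bridge variables form a semicircular family free from $\mathcal F_u$.

It follows that, as processes in $u$,
\[dX_{z\pm r}=\mp\frac{X_{z+r}-X_{z-r}}{2r}\,du+dM^{z,\pm}_u,\]
where the $M^{z,\pm}$ are jointly semicircular, with increments after time $u$ free from $\mathcal F_u$. Their covariance per unit time is $2$ on the diagonal, $-1$ for equal signs and $|z-z'|=1$, and $0$ otherwise. This matrix is positive definite and $\sigma$-invariant. A constant linear change of coordinates therefore turns the boundary values into processes $x^1_u,\dots,x^d_u$, each even or odd, whose martingale parts $\beta^1,\dots,\beta^d$ are freely independent standard free Brownian motions.

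\medskip\noindent\emph{The element.} Let $v=X_0-X_T$, an odd element of $\mathcal F_0$, and put
\[\Lambda=\sum_j\int_0^{r_0/2}\big(v\,x^j_u\,d\beta^j_u\,v-v\,d\beta^j_u\,x^j_u\,v\big).\]
This is an even element of $\mathcal M^\ve$. The free It\^o isometry \cite{BS} is expressed by the rule
\begin{equation}\label{ito}
\tau(a\,d\beta^j\,b\cdot a'\,d\beta^k\,b')=\delta_{jk}\,\tau(ba')\,\tau(b'a)\,du
\end{equation}
for adapted $a,b,a',b'$. It shows that $\Lambda\ne0$, because $vx^j_u$ and $v$ are linearly independent.

\medskip\noindent\emph{Orthogonality.} Let $A$ be a product of generators $P(X_t)+P(X_{T-t})$, and let $A_u$ be its conditional expectation on $\mathcal F_u$. Expand each generator with $t\in J_u$ into even monomials in the $x_u^j$ and in bridge variables, the latter also chosen even or odd.

The conditional expectation of the resulting word is a sum over non-crossing pairings of the bridge variables. Each term is computed by repeatedly replacing an innermost segment $ywy'$, with $y,y'$ paired and $w\in\mathcal F_u$, by the scalar $\tau(yy')\tau(w)$. This scalar vanishes unless the segment is even. Deleting an even segment merges what is left of the monomials containing $y$ and $y'$ into one even monomial. Hence $A_u$ is a linear combination of products of generators lying in $\mathcal F_u$ and of even monomials in the $x^j_u$. The coefficients are piecewise smooth in $u$, being polynomials in covariances and interpolation weights.

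By the free It\^o formula, the differential of the continuous martingale $A_u$ is thus a linear combination of terms
\[B\sum_{q=q'x^jq''}q'\,d\beta^j\,q''\,B' .\]
Here $B,B'\in\mathcal F_u$ are even, $q$ is an even monomial in the $x^j=x^j_u$, and the sum runs over its letters. By \eqref{ito}, the pairing of such a term with $d\Lambda$ is $du$ times
\[\sum_{q=q'x^jq''}\Big(\tau(vBq')\,\tau(x^jq''B'v)-\tau(vBq'x^j)\,\tau(q''B'v)\Big).\]
This sum telescopes to $\tau(vB)\tau(qB'v)-\tau(vBq)\tau(B'v)$. It vanishes, since odd elements have trace zero. So $\tau(\Lambda A)=\tau(\Lambda A_{r_0/2})=0$, and the products $A$ span a weakly dense $*$-subalgebra of $\mathcal O^\ve$.
\end{proof}

\section{Matricial case: eigenvalues and eigenvectors}\label{sec:mat1}

Let $W^{(N)}$ be a bilateral Brownian motion in the space $\mathcal H_N$ of Hermitian matrices, normalized by $\E|W^{(N)}_{ab}(t)|^2=|t|/N$. Let $e_1$ be the first basis vector of $\mathbb C^N$.

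\begin{theorem}\label{thmat}
Let $N\ge2$ and $\ve>0$, and assume that $\varphi$ has a jump. Then the vectors
\begin{equation}\label{data}
\int_0^1\mathbb W^{\ve,N}_\varphi(t)^k\,e_1\,dt,\qquad k\ge1,
\end{equation}
determine the path $(\mathbb W^{\ve,N}_\varphi(t))_{0\le t\le1}$ up to reversal.
\end{theorem}

The proof occupies this section and the next one, and its assumptions are in force in both. Now $X_t=\int\varphi_t\,dW^{(N)}$, taken in its continuous version. Let $\lambda_1(t)\le\dots\le\lambda_N(t)$ be its eigenvalues. For fixed $t$ they are almost surely distinct, and we denote the eigenprojections by $\Pi_i(t)$. These belong to the compact space $\mathbb P$ of orthogonal projections of rank one. Our first goal is to recover the measure
\[\nu=\sum_{i=1}^N\int_0^T\delta_{(\lambda_i(t),\Pi_i(t))}\,dt\qquad\text{on }\R\times\mathbb P .\]

\subsection{Small increments}

\begin{lemma}\label{tangent}
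Let $B^\delta_t(u)=\delta^{-1/2}(X_{t+\delta u}-X_t)$. For almost every $(t,t')\in\R^2$, as $\delta\to0$,
\[(X_t,X_{t'},B_t^\delta,B_{t'}^\delta)\longrightarrow(X_t,X_{t'},B,B')\]
in law, for the locally uniform topology in $u$. Here $B$ and $B'$ are independent copies of $\sqrt{2\kappa}\,W^{(N)}$, independent of $X$. Each moment of $\sup_{|u|\le1}\|B^\delta_t(u)\|$ is bounded uniformly in $t$ and $\delta$.
\end{lemma}

\begin{proof}
Since $\rho$ is Lipschitz, $\E\|B_t^\delta(u)-B_t^\delta(u')\|^2\le C|u-u'|$. The processes are Gaussian, so Kolmogorov's criterion gives tightness and the moment bounds. It remains to compute covariances. Those between $B^\delta_t(u)$ and any $X_s$ are $O(\sqrt\delta)$. With $d=t-t'$, those between $B^\delta_t(u)$ and $B^\delta_{t'}(u')$ are proportional to
\[\delta^{-1}\big(\rho(d+\delta u-\delta u')-\rho(d+\delta u)-\rho(d-\delta u')+\rho(d)\big).\]
This tends to $\kappa(|u|+|u'|-|u-u'|)$ if $d=0$. It tends to $0$ if $\rho$ is differentiable at $d$, which holds for almost every $d$.
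\end{proof}

\subsection{A product formula}

For $g\in C(\mathbb P;\mathbb C)$ and $\xi\in\R$, let $Z_g(\xi)=\int g(\Pi)e^{\ii\xi\lambda}\,\nu(d\lambda,d\Pi)$. The following is the counterpart of Lemma \ref{weak}.

\begin{proposition}\label{mult}
For $g,h\in C(\mathbb P;\mathbb C)$ and $\omega\in\R$, as $R\to\infty$,
\begin{equation}\label{eqmult}
\frac1R\int_R^{2R}\xi^2Z_g(\xi+\omega)Z_h(-\xi)\,d\xi\longrightarrow\frac{2N}\kappa\,Z_{gh}(\omega)\qquad\text{in }L^2 .
\end{equation}
\end{proposition}

\begin{proof}
Constants may now depend on $g$, $h$ and $\omega$. Write the product as an integral over $(t,s)\in[0,T]^2$, where $t$ is the time variable of $Z_g$. Put $\delta=R^{-2}$, fix $K>0$, and split the left side of \eqref{eqmult} as $Q_{\rm far}+Q_{\rm near}$, according to whether $|t-s|>K\delta$ or not.

\medskip\noindent\emph{The far part.} The process $b_t=N^{-1}\Tr X_t$ is Gaussian with covariance $N^{-2}\rho$. It is independent of the traceless part of $X$, hence of all the $\Pi_i(t)$ and $\lambda_i(t)-b_t$. In $\E|Q_{\rm far}|^2$ we first integrate over $b$. This produces the factor $\E\exp(\ii\int b\,d\theta)$, where
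\[\theta=(\xi+\omega)\delta_t-\xi\delta_s-(\xi'+\omega)\delta_{t'}+\xi'\delta_{s'} .\]
Put $\chi_{t,s}=1_{[t,\infty)}-1_{[s,\infty)}$ and $f=\xi\chi_{t,s}-\xi'\chi_{t',s'}$. The distribution function of $\theta$ is $f+\omega\chi_{t,t'}$, and its squared $L^2$ norm is at least $\frac12\|f\|_2^2-\omega^2T$. Lemma \ref{LND} gives
\[\E|Q_{\rm far}|^2\le CR^2\int_{[R,2R]^2}d\xi\,d\xi'\int_{|t-s|,\,|t'-s'|>K\delta}e^{-c\|f\|_2^2}\,dt\,ds\,dt'ds' ,\]
with all four times in $[0,T]$.

If the supports of $\chi_{t,s}$ and $\chi_{t',s'}$ are disjoint, then $\|f\|_2^2\ge R^2(|t-s|+|t'-s'|)$. This region contributes at most $CR^{-4}e^{-cK}$ to the inner integral.

If they overlap, the four times delimit three consecutive intervals. We have $|f|\ge R$ on the two outer ones and $|f|\ge|\xi-\xi'|$ on the middle one. Integrating over the three lengths bounds this contribution by $CR^{-4}\min(1,|\xi-\xi'|^{-2})$. Altogether,
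\begin{equation}\label{far}
\E|Q_{\rm far}|^2\le C\big(e^{-cK}+R^{-1}\big).
\end{equation}

\noindent\emph{The near part.} Substitute $\xi=Ry$ and $s=t+\delta u$. Up to a boundary error $O(K^2\delta)$, $Q_{\rm near}$ equals
\[\sum_{i,j}\int_0^Tdt\int_{-K}^Kdu\int_1^2y^2\,g(\Pi_i(t))\,h(\Pi_j(s))\,e^{\ii\omega\lambda_i(t)}\,e^{\ii Ry(\lambda_i(t)-\lambda_j(s))}\,dy .\]
For $i\ne j$, the difference $\lambda_i(t)-\lambda_j(s)$ has a nonzero limit for almost every $t$, so the integral in $y$ tends to $0$. These terms vanish in $L^2$ by dominated convergence.

For $i=j$, fix $y$ and $u$, and write the integrand as $y^2\Theta_R(t)$. Put
\[A(t)=(gh)(\Pi_i(t))\,e^{\ii\omega\lambda_i(t)},\qquad\Delta_R(t)=\Theta_R(t)-A(t)\,e^{-\kappa y^2|u|/N}.\]
At a matrix with simple spectrum, $\Pi_i$ is continuous and the differential of $\lambda_i$ is $\Tr(\Pi_i\,\cdot)$. By Lemma \ref{tangent}, for almost every $(t,t')$, the pair $(\Theta_R(t),\Theta_R(t'))$ converges in law, jointly with $(X_t,X_{t'})$, to
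\[\Big(A(t)\,e^{-\ii y\Tr(\Pi_i(t)B(u))},\ A(t')\,e^{-\ii y\Tr(\Pi_i(t')B'(u))}\Big).\]
Given $X$, the two traces are independent centered Gaussian variables of variance $2\kappa|u|/N$. Hence $\E\,\Delta_R(t)\overline{\Delta_R(t')}\to0$. Since $\Delta_R$ is bounded, $\int_0^T\Delta_R(t)\,dt\to0$ in $L^2$. Integrating in $y$ and $u$, we get in $L^2$
\[Q_{\rm near}\longrightarrow Z_{gh}(\omega)\int_1^2\int_{-K}^Ky^2e^{-\kappa y^2|u|/N}\,du\,dy .\]
The last integral tends to $2N/\kappa$ as $K\to\infty$. With \eqref{far}, this proves the proposition.
\end{proof}

\begin{corollary}\label{cornu}
There is a Borel set of paths of probability one on which the vectors $\int_0^TX_t^ke_1\,dt$, $k\ge1$, determine $\nu$.
\end{corollary}

\begin{proof}
Let $\mathcal D$ be the countable set of monomials of positive degree in the entries $\Pi_{a1}$, $1\le a\le N$, and their conjugates. By a diagonal argument, there is a deterministic sequence of values of $R$ along which \eqref{eqmult} holds almost surely for all $g,h\in\mathcal D$ and all rational $\omega$. By unitary invariance, $\nu\{\Pi_{11}=0\}=0$ almost surely.

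Consider two paths having these properties and the same data. Summing the exponential series shows that they have the same $\int_0^Te^{\ii\xi X_t}e_1\,dt$. So they have the same $Z_g$ for $g=\Pi_{a1}$, and also for its conjugate, since $Z_{\bar g}(\xi)=\overline{Z_g(-\xi)}$. By \eqref{eqmult}, continuity in $\omega$ and induction on the degree, they have the same $Z_g$ for all $g\in\mathcal D$.

A projection $\Pi\in\mathbb P$ with $\Pi_{11}\ne0$ is determined by its first column. By the Stone--Weierstrass theorem, $\mathcal D$ spans a dense subspace of $C_0(\{\Pi_{11}\neq0\})$. Uniqueness of the Fourier transform shows that the two measures $\nu$ coincide.
\end{proof}

\section{Matricial case: the path}\label{sec:mat2}

The measure $\nu$ does not say directly which eigenvectors occur at the same time. We show that, for almost every time, they can be recognized by their orthogonality.

\begin{proposition}\label{polar}
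Almost surely, the following hold.
\begin{enumerate}
\item The path $X$ is injective on $[0,T]$.
\item The spectrum of $X_s$ is simple for all $s\in[0,T]$.
\item For almost every $t\in[0,T]$, we have $\Pi_i(t)\Pi_j(s)\ne0$ for all $i,j$ and all $s\in[0,T]\setminus\{t\}$.
\end{enumerate}
\end{proposition}

Statement 3), and statement 1) for $N=2$, are polarity properties in a critical dimension. General results on critical multiple points of Gaussian fields are due to Talagrand \cite{Ta} and to Dalang, Lee, Mueller and Xiao \cite{DLMX}. Collisions of eigenvalues are studied in \cite{JN}. As in \cite{Ta,DLMX}, we split off an independent Gaussian vector. We replace their covering estimates by a comparison with Brownian motion.

\begin{lemma}\label{null}
\begin{enumerate}
\item If $G:\mathcal H_N\to\R^2$ is $C^1$ with bounded derivative, then $\{G(X_t):t\in[0,T]\}$ is almost surely Lebesgue null.
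\item The set $\{X_t-X_{t'}:t,t'\in[0,T]\}$ is almost surely Lebesgue null in $\mathcal H_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use two classical facts \cite[Th. 2.24 and 9.1]{MP}. The range of a planar Brownian motion has zero area (L\'evy). Two independent Brownian motions in $\R^4$ started at distinct points almost surely have disjoint ranges (Dvoretzky, Erd\H os and Kakutani). By Fubini's theorem, the difference of these two ranges is a null set.

We begin with 2). Let $L$ be the orthogonal projection of $\mathcal H_N$ on a subspace of dimension $4$. Cover $[0,T]^2$ by a grid of squares of side $\delta$, and average over the position of the grid. This gives
\begin{multline*}
\Leb_4\{L(X_t-X_{t'}):t,t'\in[0,T]\}\\
\le\int_{[-\delta,T]^2}\Leb_4\big\{L(B^\delta_t(u)-B^\delta_{t'}(u')):u,u'\in[0,1]\big\}\,dt\,dt' .
\end{multline*}
The measure of the range of a continuous map on a compact set is upper semicontinuous for the uniform norm. By Lemma \ref{tangent} and the second fact, the integrand therefore tends to $0$ in probability for almost every $(t,t')$. Its second moment is uniformly bounded, so the expectation of the right side tends to $0$. This proves 2).

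In the same way, the area in 1) is at most
\[\int_{-\delta}^T\Leb_2\big\{\delta^{-1/2}(G(X_{t+\delta u})-G(X_t)):u\in[0,1]\big\}\,dt .\]
The path between braces converges in law to $DG(X_t)B$. Given $X_t$, this is a linear image of a planar Brownian motion, so its range has zero area. We conclude as before.
\end{proof}

\begin{proof}[Proof of Proposition \ref{polar}]
Let $\gamma\in C^1[0,T]$ be nonzero, take $\psi$ from Lemma \ref{LND}, and put $\zeta=\|\psi\|_2^{-2}\int\psi\,dW^{(N)}$. Then
\begin{equation}\label{split}
X_t=X_t^\perp+\gamma(t)\,\zeta\qquad(0\le t\le T),
\end{equation}
where $\zeta$ has a density on $\mathcal H_N$ and is independent of $X^\perp$.

1) Let $I,J\subset[0,T]$ be disjoint closed intervals. Choose $\gamma=1$ on $I$ and $\gamma=0$ on $J$. The set $X^\perp(I)-X^\perp(J)$ is a translate of $X(I)-X(J)$, so it is null by Lemma \ref{null}. Almost surely it does not contain $-\zeta$, which means that $X(I)\cap X(J)=\emptyset$. Countably many pairs $I,J$ suffice.

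2) For a unit vector $v$, let $\mathcal V_v$ be the set of matrices $M\in\mathcal H_N$ having an eigenvector orthogonal to $v$. This is the real algebraic set $\{\det(v,Mv,\dots,M^{N-1}v)=0\}$. Such a matrix is specified by a complex line in $v^\perp$, an eigenvalue, and a Hermitian operator on the orthogonal complement of the line. So
\[\dim\mathcal V_v\le(2N-4)+1+(N-1)^2=N^2-2 .\]
A real algebraic set is a finite union of smooth submanifolds. Hence $\mathcal V_v$ is covered by countably many sets $\Gamma$, each of which is, in suitable linear coordinates $M=(M',M'')\in\R^{N^2-2}\times\R^2$, the graph of a $C^1$ map $F$ with bounded derivative.

The slice of $\Gamma-X([0,T])$ above a point $y\in\R^{N^2-2}$ is
\[\{F(y+X_s')-X_s'':s\in[0,T]\},\]
which is almost surely null by Lemma \ref{null}. By Fubini's theorem, $\mathcal V_v-X([0,T])$ is almost surely null. Now use \eqref{split} with $\gamma=1$. The set $\mathcal V_v-X^\perp([0,T])$ is null, so almost surely it does not contain $\zeta$. Thus, for each $v$,
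\begin{equation}\label{avoid}
\text{almost surely, }\ X_s\notin\mathcal V_v\ \text{ for all }s\in[0,T].
\end{equation}
This proves 2), since $\mathcal V_v$ contains all matrices with a multiple eigenvalue.

3) Fix $t$ and a closed interval $I\subset[0,T]\setminus\{t\}$. Let $E$ be the set of unit vectors orthogonal to an eigenvector of some $X_s$, $s\in I$. By \eqref{avoid} and Fubini's theorem, $E$ is almost surely a null subset of the sphere. By unitary invariance, the matrices having an eigenvector in $E$ form a null subset of $\mathcal H_N$.

Choose $\gamma=0$ on $I$ and $\gamma(t)=1$. Then $E$ is a function of $X^\perp$, and $X_t$ has a density given $X^\perp$. So almost surely no eigenvector of $X_t$ lies in $E$. We take countably many intervals $I$, and then apply Fubini's theorem in $t$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thmat}]
We restrict to a Borel set of paths of probability one on which Corollary \ref{cornu} and Proposition \ref{polar} hold. For such a path $x$, the maps $t\mapsto(\lambda_i(t),\Pi_i(t))$ are continuous, and the support $\Sigma$ of $\nu$ is the union of their ranges. Define
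\[\Xi(\lambda,\Pi)=\lambda\Pi+\sum_{(\lambda',\Pi')\in\Sigma,\ \Pi\Pi'=0}\lambda'\Pi'\]
when the sum has finitely many terms. This function depends only on $\nu$.

If $t$ is one of the times in Proposition \ref{polar} 3), the points of $\Sigma$ orthogonal to $\Pi_i(t)$ are exactly the $(\lambda_j(t),\Pi_j(t))$ with $j\ne i$. Therefore
\[\Xi(\lambda_i(t),\Pi_i(t))=x_t\qquad\text{for all }i .\]
In particular $\Xi$ is continuous on the image of any compact set of such times, so it is $\nu$-measurable. The image of $\nu/N$ under $\Xi$ is $\int_0^T\delta_{x_t}\,dt$.

Two paths $x,x'$ with the same data thus induce the same measure on $\mathcal H_N$, and in particular have the same range. Both are continuous and injective, so $x^{-1}\circ x'$ is a homeomorphism of $[0,T]$. It preserves Lebesgue measure, hence it is the identity or the reversal.
\end{proof}

\section{Two values of the smoothing parameter}\label{sec:two}

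For Wschebor's kernel, the increments at one lag do not see periodic perturbations of the Brownian path. A second lag can remove both this ambiguity and the time reversal.

\begin{theorem}\label{thtwo}
Let $\varphi=1_{[-1,0]}$ and $0<\ve<\ve'\le1$. If $\ve/\ve'$ is irrational, then:
\begin{enumerate}
\item $\mathcal O^\ve$ and $\mathcal O^{\ve'}$ together generate the von Neumann algebra of $(\bS(t))_{0\le t\le1+\ve'}$;
\item for $N\ge2$, the vectors \eqref{data} for $\ve$ and $\ve'$ together determine $(W^{(N)}(t))_{0\le t\le1+\ve'}$.
\end{enumerate}
Both statements are false if $\ve/\ve'$ is rational.
\end{theorem}

\begin{proof}
Assume that the ratio is irrational. We use a classical fact on periods (compare \cite{FW}): a continuous function $\Psi$ on $[0,1+\ve']$ satisfying
\begin{equation}\label{per}
\Psi(t+\ve)=\Psi(t+\ve')=\Psi(t)\qquad(0\le t\le1)
\end{equation}
is constant. Indeed, on $[0,\ve+\ve')$ it is invariant under $t\mapsto t+\ve$ modulo $\ve+\ve'$, and this map has dense orbits. The period $\ve'$ then extends the conclusion to the whole interval.

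1) Let $\mathcal B$ be the generated algebra. By Theorem \ref{thfree} 1), it contains $\bS^\ve_\varphi(1/2)$ and $\bS^{\ve'}_\varphi(1/2)$. Up to a constant, $\tau(\bS^\ve_\varphi(t)\bS^{\ve'}_\varphi(t'))$ is the length of $[t,t+\ve]\cap[t',t'+\ve']$. For small $\eta>0$, this length is $\ve$ if $t-t'=\eta$, and $\ve-\eta$ if $t-t'=-\eta$. So Theorem \ref{thfree} 2) applies to both parameters, and $\mathcal B$ contains $\mathcal M^\ve$ and $\mathcal M^{\ve'}$.

If $\psi\in L^2[0,1+\ve']$ is orthogonal to all $1_{[t,t+\ve]}$ and $1_{[t,t+\ve']}$, $t\in[0,1]$, its primitive satisfies \eqref{per}, so $\psi=0$. These indicators therefore span a dense subspace, which proves 1).

2) Write $W=W^{(N)}$. By Theorem \ref{thmat}, the data determine each of the paths
\[D(t)=W(t+\ve)-W(t),\qquad D'(t)=W(t+\ve')-W(t)\qquad(0\le t\le1)\]
up to reversal. Whatever the path $W$, the true pair satisfies
\[D(0)+D'(\ve)-D'(0)-D(\ve')=0 .\]
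For each of the three other choices of orientation, the left side is the Wiener integral of a nonzero function. Indeed, if $D'$ is reversed, this function equals $-1$ just to the left of $1+\ve'$. If only $D$ is reversed, the left side equals $D(1)-D(1-\ve')+D(\ve')-D(0)$, and the function is at least $1$ on $(1,1+\ve)$. So almost surely the identity selects the right orientations, and the data determine $(D,D')$. Two paths starting from $0$ with the same $(D,D')$ differ by a solution of \eqref{per}, hence are equal.

Finally, let $\ve$ and $\ve'$ be integer multiples of some $\eta>0$, and let $\psi(t)=\sin(2\pi t/\eta)$ on $[0,1+\ve']$. Then $\bS(\psi)$ is free from all the increments at lags $\ve$ and $\ve'$ starting in $[0,1]$, so 1) fails. Adding $(\int_0^t\psi)\,\mathrm{Id}_N$ to $W(t)$ leaves the data unchanged and gives an equivalent law, by the Cameron--Martin theorem. So 2) fails.
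\end{proof}

\section{Appendix: proof of Lemma \ref{L4}}\label{sec:app}

We may assume that $\|g\|_\infty\le1$. Put $r=\rho(t-s)$. Applying \eqref{prod} to the four terms of
\[(U_n-U_{n-2})(X_t)\,(U_n-U_{n-2})(X_s),\]
we find $V_n(X_t)V_n(X_s)=\sum_{a=0}^nI_{2a}(w_a(t,s))$, with the following integrands.
\begin{itemize}
\item $w_0=r^n+r^{n-2}$.
\item For $1\le a\le n-2$, we have $w_a=r^{n-2-a}\,\varphi_t^{\otimes(a-1)}\otimes H\otimes\varphi_s^{\otimes(a-1)}$, where
\[H=(1+r^2)\,\varphi_t\otimes\varphi_s-r\,(\varphi_t\otimes\varphi_t+\varphi_s\otimes\varphi_s).\]
\item For $a\in\{n-1,n\}$, we have $w_a=\varphi_t^{\otimes(n-2)}\otimes H_a\otimes\varphi_s^{\otimes(n-2)}$, with $\|H_a\|\le3$.
\end{itemize}
The cancellation that we need is
\[\|H\|^2=(1+r^2)^2+2r^2(1+r^2)-4r^2(1+r^2)=1-r^4 .\]
By orthogonality of the chaoses,
\[\|Y_n(g)\|_4^4=\|Y_n(g)^2\|_2^2\le\sum_{a=0}^nE_a,\qquad E_a=\int_{[0,T]^4}|\langle w_a(t,s),w_a(t',s')\rangle|\,dt\,ds\,dt'ds' .\]
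Each of $E_0$, $E_{n-1}$ and $E_n$ is at most $9T^2c_{n-2}^2\le9T^2c_{n/3}^2$.

For $1\le a\le n-2$, define on $[-T,T]$ the functions
\[j_a=|\rho|^{a-1},\qquad k_a=|\rho|^{n-2-a}\sqrt{1-\rho^4}.\]
Then
\[E_a\le\int_{[0,T]^4}k_a(t-s)\,k_a(t'-s')\,j_a(t-t')\,j_a(s-s')\,dt\,ds\,dt'ds' .\]
Applying $2xy\le x^2+y^2$ either to the two factors $k_a$ or to the two factors $j_a$, we obtain
\[E_a\le T\min\big(\|k_a\|_2^2\,\|j_a\|_1^2,\ \|j_a\|_2^2\,\|k_a\|_1^2\big).\]

If $a-1\ge n/3$, we use the first bound. We have $\|j_a\|_1\le c_{n/3}$ and
\[\sum_a\|k_a\|_2^2\le\int_{-T}^T\frac{1-\rho^4}{1-\rho^2}\le4T .\]
So these terms add up to at most $4T^2c_{n/3}^2$.

If $a-1<n/3$, we use the second bound. Here $n-2-a\ge n/2$, because $n\ge18$. Therefore
\[\|k_a\|_1\le c_{n/3}\sup_{0\le x\le1}x^{n/6}\sqrt{1-x^4}\le Cn^{-1/2}c_{n/3}.\]
Since $\|j_a\|_2^2\le2T$ and there are at most $n$ such terms, they add up to at most $Cc_{n/3}^2$. This proves the lemma. \qed

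\end{document}
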